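# A Short Proof of Two Existence Theorems in Generalized Quasiconvex Vector Minimization on the Real Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flores-Bazán and Vera studied efficiency and weak efficiency through a single problem, defined by a preference set $S$ and posed on a closed real interval. They showed that, for an explicitly $(S)$-quasiconvex objective and under solvability on compact subintervals, each of five noncoercive conditions is equivalent to the existence of a solution. We give a short, self-contained proof of this theorem. All five conditions imply a comparison between two points in each unbounded direction, and these comparisons make the solution on one compact interval global. We also prove directly their characterization of nonempty bounded solution sets, in which the objective need only be semistrictly $(S)$-quasiconvex but the complement of $S$ must be closed under addition.

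**Keywords.** vector optimization, efficiency, weak efficiency, explicit quasiconvexity, noncoercive conditions.

**Mathematics Subject Classification.** 90C26, 90C29.

## 1 Introduction and Statement of the Problem

When several criteria are minimized together, a point is called optimal if no competitor improves on it. Different meanings of "improves" lead to efficiency and to weak efficiency, and both can be encoded by a set of admissible differences of objective values.

Throughout, $K\subseteq\mathbb R$ is a nonempty closed convex set, $Y$ is a real normed space, $S\subseteq Y$, and $F:K\to Y$. The problem is to

$$\text{find } \bar x\in K:\quad F(y)-F(\bar x)\in S\quad\forall\,y\in K, \tag{1}$$

and $E_S$ denotes its solution set. Given a convex cone $P\subseteq Y$, the choice $S=Y\setminus-(P\setminus(-P))$ yields the efficient points, and $S=Y\setminus-\operatorname{int}P$ yields the weakly efficient ones. The notions of quasiconvexity adapted to (1) come from [6]. See [7, 8] for their use in weak efficiency and [1] for local-global properties in a unified setting.

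The main results of Flores-Bazán and Vera [9] characterize when $E_S$ is nonempty [9, Theorem 3.14] and when it is nonempty and bounded [9, Theorem 3.6]. Both assume solvability on compact intervals and a form of quasiconvexity. The proof of the first theorem solves the problem on every truncation $K\cap[-n,n]$, separates interior from boundary solutions, and passes to a limiting direction. It then shows that one of these solutions is global by a case analysis on the positions of three points. We know of no other proof of that theorem.

Our purpose is to prove both theorems in full by a shorter route. For the first, we isolate a two-point condition $(C_0)$, which is readily obtained from each condition of [9]. Under $(C_0)$ one truncation suffices, and a two-line lemma replaces both the interior-boundary distinction and the case analysis. No limiting direction has to be extracted, and no result of [9] is used.

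Extending a solution from a truncation is a standard device, used in [9] and in equilibrium theory. For real-valued bifunctions, see Bianchi and Pini [2], Cotrina and García [3, Proposition 5.2], and Cotrina, Hantoute and Svensson [4, Proposition 3.2]. Condition $(C_0)$ is suggested by the classical fact that a quasiconvex function of one variable is first nonincreasing and then nondecreasing (see [5] and [9, Lemma 3.8]).

Section 2 rewrites the quasiconvexity assumptions as two rules for a binary relation and proves the lemma. Section 3 contains the theorems and two examples.

We shall need the asymptotic cone $C^\infty=\{v:\exists\,t_k\downarrow0,\ \exists\,x_k\in C,\ t_kx_k\to v\}$ only for nonempty $C\subseteq\mathbb R$. It is a cone containing $0$. It contains $1$ exactly when $C$ is unbounded above, and $-1$ exactly when $C$ is unbounded below.

## 2 Explicit (S)-quasiconvexity and an Extension Lemma

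We write $[x,y]$ and $]x,y[$ for the closed and open segments joining $x$ and $y$, whatever their order.

**Definition 2.1** ([6]). The function $F$ is

(i) *semistrictly $(S)$-quasiconvex* if, for all distinct $x,y\in K$,
$$F(x)-F(y)\in-S\ \Rightarrow\ F(\xi)-F(y)\in-S\quad\forall\,\xi\in\,]x,y[\,;$$

(ii) *explicitly $(S)$-quasiconvex* if it is both semistrictly $(S)$-quasiconvex and semistrictly $(Y\setminus-S)$-quasiconvex.

For $x,y\in K$, put
$$x\preceq y\iff F(y)-F(x)\in S .$$
Thus $z\in E_S$ means that $z\preceq y$ for all $y\in K$. The relation need not be transitive. It is reflexive when $0\in S$, and in that case semistrict $(S)$-quasiconvexity reads

$$x\preceq y,\quad \xi\in[x,y]\quad\Rightarrow\quad \xi\preceq y. \tag{Q1}$$

Semistrict $(Y\setminus-S)$-quasiconvexity says that $F(y)-F(x)\notin S$ implies $F(\xi)-F(x)\notin S$ for $\xi\in\,]x,y[$. Its contrapositive is

$$x\preceq\xi,\quad \xi\in\,]x,y[\quad\Rightarrow\quad x\preceq y. \tag{Q2}$$

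For $x<\xi<y$, the two rules give $x\preceq\xi\Rightarrow x\preceq y\Rightarrow\xi\preceq y$. This is an ordinal analogue of the three-chord inequality for convex functions, and the next lemma is one application of it.

**Lemma 2.2.** Let $0\in S$ and let $F$ be explicitly $(S)$-quasiconvex. Let $p,q,y,z\in K$ satisfy $p<q<y$ and $z\le y$. If $p\preceq q$ and $z\preceq q$, then $z\preceq y$.

**Proof:** The point $m=\min\{p,z\}$ satisfies $m\preceq q$ and $m<q<y$, so $m\preceq y$ by (Q2). Since $z\in[m,y]$, (Q1) gives $z\preceq y$. ∎

## 3 Existence of Solutions on the Real Line: the Main Results

The standing assumption of [9] is the following.

**Hypothesis (A):** For every nonempty compact interval $I\subseteq K$ there is $z\in I$ such that $z\preceq y$ for all $y\in I$.

We call such a $z$ a *solution on $I$*. Since $z\preceq z$, Hypothesis (A) forces $0\in S$. As in [9], we set $K_r=K\cap[-r,r]$ and
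$$R_S=\{v\in K^\infty:\ y+\lambda v\preceq y\quad\forall\,y\in K,\ \forall\,\lambda>0\}.$$
When $0\in S$, the set $R_S$ is a cone containing $0$, and by definition

$$1\in R_S\iff K\text{ is unbounded above and } q\preceq p\text{ for all }p<q\text{ in }K. \tag{2}$$

Replacing $K$ by $-K$ and $F$ by $F(-\,\cdot)$ reflects $E_S$ and $R_S$, and preserves every hypothesis and condition below. This is the meaning of "by symmetry".

We begin with the shape of the solution set [9, Theorem 3.4].

**Theorem 3.1.** Let $0\in S$ and let $F$ be semistrictly $(S)$-quasiconvex. Then $E_S$ is convex. If $E_S\ne\emptyset$, then $(E_S)^\infty=R_S$.

**Proof:** Let $x<\xi<x'$ with $x,x'\in E_S$, and let $y\in K$. Then $\xi$ lies in $[x,y]$ or in $[x',y]$, so $\xi\preceq y$ by (Q1). Hence $E_S$ is convex.

Now let $z\in E_S$. By symmetry, it suffices to show that $1\in R_S$ if and only if $E_S$ is unbounded above. If $1\in R_S$ and $w>z$, then $w\preceq y$ holds for $y<w$ by (2), and for $y\ge w$ by (Q1) applied to $z\preceq y$. So $w\in E_S$. Conversely, suppose that $E_S$ is unbounded above, and let $p<q$ in $K$. Take $w\in E_S$ with $w>q$. Then $w\preceq p$, so $q\preceq p$ by (Q1). Thus $1\in R_S$ by (2). ∎

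The next result is [9, Theorem 3.6].

**Theorem 3.2.** Assume that Hypothesis (A) holds, that $F$ is semistrictly $(S)$-quasiconvex, and that $(Y\setminus S)+(Y\setminus S)\subseteq Y\setminus S$. Then the following are equivalent:

(a) $R_S=\{0\}$;

(b) there is $r>0$ with $K_r\neq\emptyset$ such that every $x\in K\setminus K_r$ admits $y\in K_r$ with $x\not\preceq y$;

(c) $E_S$ is nonempty and bounded.

**Proof:** (a) ⇒ (b): If $K$ is unbounded above, (2) provides $p<q$ in $K$ with $q\not\preceq p$. By (Q1), $x\not\preceq p$ for every $x\ge q$. If $K$ is unbounded below, choose a pair symmetrically. Then (b) holds for any $r>0$ such that $K_r$ contains the chosen points and the finite endpoints of $K$.

(b) ⇒ (c): Clearly $E_S\subseteq K_r$. Let $z$ be a solution on $K_r$, let $x\in K\setminus K_r$, and take $y$ from (b). As in [9], write
$$F(y)-F(z)=\big(F(y)-F(x)\big)+\big(F(x)-F(z)\big).$$
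The sum lies in $S$ and the first term does not, so the second term does. Thus $z\preceq x$, and $z\in E_S$.

(c) ⇒ (a): By Theorem 3.1, $R_S=(E_S)^\infty=\{0\}$. ∎

We turn to the case in which $E_S$ may be unbounded. In our notation, the five conditions of [9] are as follows.

$(C_1)$ Whenever a sequence $\{x_n\}$ in $K$ satisfies

- (i) $|x_n|\to+\infty$ and $x_n/|x_n|\to v\in R_S$, and
- (ii) for each $y\in K$, $x_n\preceq y$ for all large $n$,

there are $\bar n$ and $u\in K$ with $|u|<|x_{\bar n}|$ and $u\preceq x_{\bar n}$.

$(C_2)$ The conclusion of $(C_1)$ holds for every sequence $\{x_n\}$ in $K$ with $|x_n|\to+\infty$.

$(C_3)$ There is a nonempty compact $D\subseteq K$ such that every $x\in K\setminus D$ admits $u\in D$ with $u\preceq x$.

$(C_4)$ There are $u\in K$ and $r>|u|$ such that $u\preceq x$ for all $x\in K$ with $|x|=r$.

$(C_5)$ There is $r>0$ with $K_r\ne\emptyset$ such that every $x\in K$ with $|x|=r$ admits $u\in K$ with $|u|<r$ and $u\preceq x$.

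We add one condition to the list.

$(C_0)$ If $K$ is unbounded above, there are $p<q$ in $K$ with $p\preceq q$. If $K$ is unbounded below, there are $p'>q'$ in $K$ with $p'\preceq q'$.

The main theorem below is [9, Theorem 3.14], with $(C_0)$ included.

**Theorem 3.3.** Assume that Hypothesis (A) holds and that $F$ is explicitly $(S)$-quasiconvex. Then $E_S$ is convex, and each of $(C_0),\dots,(C_5)$ is equivalent to $E_S\ne\emptyset$.

**Proof:** Convexity is the first assertion of Theorem 3.1.

$(E_S\neq\emptyset)\Rightarrow(C_i)$, $1\le i\le5$: Use any $u\in E_S$, together with $D=\{u\}$, any $r>|u|$, and any $\bar n$ with $|x_{\bar n}|>|u|$.

$(C_i)\Rightarrow(C_0)$, $1\le i\le5$: By symmetry, we may assume that $K$ is unbounded above and look for $p<q$ with $p\preceq q$.

Under $(C_3)$, take $q>\max D$. Under $(C_4)$ or $(C_5)$, take $q=r$, which lies in $K$ because $K_r\neq\emptyset$. In these cases the condition itself supplies $p=u$.

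Under $(C_1)$ or $(C_2)$, suppose that there is no such pair. Then, for any $p<q$ in $K$, a solution on $[p,q]$ can only be $q$, so $q\preceq p$. Hence $1\in R_S$ by (2), and the positive integers in $K$, in increasing order, form a sequence satisfying (i) and (ii). Either condition now gives $u<x_{\bar n}$ with $u\preceq x_{\bar n}$, a contradiction.

$(C_0)\Rightarrow(E_S\neq\emptyset)$: Choose $r>0$ so that $K_r$ contains the points given by $(C_0)$ and the finite endpoints of $K$. Let $z$ be a solution on $K_r$, and let $y\in K\setminus K_r$. By symmetry, assume that $y>r$. Then $K$ is unbounded above, so $K_r$ contains $p<q$ with $p\preceq q$. Since also $z\preceq q$, Lemma 2.2 gives $z\preceq y$. Therefore $z\in E_S$. ∎

**Remark 3.4.** Theorems 3.6 and 3.14 of [9] assume that $S$ is a cone. The proofs above use neither that assumption nor the norm of $Y$. The last step also shows where to find a solution: under the hypotheses of Theorem 3.3, every solution on a nonempty $K_r$ containing the points of $(C_0)$ and the finite endpoints of $K$ solves (1).

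**Example 3.5.** (i) Condition $(C_0)$ can distinguish efficiency from weak efficiency. Take $K=[0,+\infty)$, $P=\mathbb R^2_+$ and $F(x)=(1,e^{-x})$, as in [9, Example 3.13]. For weak efficiency, $x\preceq y$ always holds. For efficiency, $x\preceq y$ means $x\ge y$. Both relations satisfy (Q1), (Q2) and Hypothesis (A), but only the first satisfies $(C_0)$. Accordingly, every point is weakly efficient and none is efficient.

(ii) Semistrict $(S)$-quasiconvexity alone is not enough in Theorem 3.3. Take $K=[0,+\infty)$, $Y=\mathbb R$, $S=\mathbb R_+$ and $F(x)=-\lfloor x\rfloor$. Since $F$ is monotone, (Q1) and Hypothesis (A) hold. Since $0\preceq\frac12$, so do $(C_0)$, $(C_4)$ and $(C_5)$. Nevertheless $E_S=\emptyset$. Here (Q2) fails, because $0\not\preceq1$.
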